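\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pend}{\hfill$\square$\medskip}

\title{Cone distribution functions as joint distribution functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lower cone distribution function of a random vector is an infimum of halfspace probabilities. It is asked when this function is the joint distribution function of another random vector, and thus has a copula. In the bivariate case, this is shown for every totally positive log-concave density, in particular for independent log-concave components. Among positive smooth densities, those for which the property survives all exponential tilts and truncations to rectangles are characterized. For nonsingular normal distributions, the question is settled in every dimension: the answer is positive if, and only if, all partial correlations are nonnegative and each variable has a nonzero partial correlation with at most two others.
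\end{abstract}

\section{Introduction}

Conditions are established under which the lower cone distribution function
\[
F_{X,C}(z)=\inf_{w\in C^+\setminus\{0\}}P(w^\top X\le w^\top z)
\]
of a random vector $X$ is a distribution function in the literal sense. Here, $C$ is an ordering cone and $C^+$ its dual. For $C=\R^d_+$, the question is whether there is a second random vector $X^*$ with
\[
F_{X,C}(z)=P(X^*\le z)\quad\text{for all } z\in\R^d .
\]
If so, $X^*$ has the same marginals as $X$, the function $F_{X,C}$ has a copula, and the set-valued quantiles of $X$ are the upper level sets of an ordinary joint distribution function.

The function $F_{X,C}$ was introduced by Hamel and Kostner \cite{HK18}. They proved that it is monotone, right-continuous and affine equivariant, and observed that it dominates the joint distribution function of $X$, in general strictly. Its lattice-theoretic side is developed in \cite{AH}, its use for rankings in \cite{HK24}, and related functionals of random sets appear in \cite{FM}. The article \cite{HK21} on bivariate algorithms closes by asking how the concept relates to copulas, and it names the difference between $F_{X,C}$ and the joint distribution function of $X$ as the main obstacle. To our knowledge, it has not been asked whether the obstacle disappears once the marginals are coupled differently.

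The definition gives little reason to expect this. Nonnegativity of rectangle increments is not inherited by infima, and the functions under the infimum do not have this property unless $w$ lies on a coordinate axis. For a finite bivariate data set, the answer is indeed negative as soon as two points are incomparable. Nevertheless, it is positive for a large class of bivariate densities (Theorem \ref{ThmMain}), and this class is maximal in a precise sense (Theorem \ref{ThmConverse}). The result does not extend to three independent log-concave variables. For normal vectors, the answer depends on the conditional independence graph, which has to consist of paths and cycles (Theorem \ref{ThmGauss}).

The closest earlier tools are Efron's monotonicity theorem \cite{Efron}, its extension to dependent pairs by Saumard and Wellner \cite{SW}, and the link between log-concavity and dispersion \cite{LT}. They correspond to the signs of two mixed derivatives in Lemma \ref{LemRotation}. The new ingredient is a determinant inequality which also controls the size of these derivatives.

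Section \ref{SecRep} fixes the terminology and treats finite data sets. Section \ref{SecBiv} is devoted to two dimensions and Section \ref{SecHigh} to higher ones. Examples and counterexamples follow in Section \ref{SecEx}.

\section{Representable random vectors}
\label{SecRep}

{\bf Standing assumption.} One has $d\ge2$ and $C=C^+=\R^d_+$. The unit simplex $B^+$ serves as a base of $C^+$, and $\le$ denotes the componentwise order.

\medskip
This covers every cone $\{z\mid (v^i)^\top z\ge0,\ i=1,\dots,d\}$ with linearly independent $v^1,\dots,v^d$, hence the setting of \cite{HK21}: one passes to the coordinates $(v^i)^\top X$. Translations and positive rescalings of the coordinates do not affect any of the properties considered below.

The function $F_{X,C}$ is nondecreasing and upper semicontinuous, hence right-continuous. If $F_{X_i}$ denotes the distribution function of $X_i$, then
\begin{equation}
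\label{EqSandwich}
P(X\le z)\le F_{X,C}(z)\le\min_i F_{X_i}(z_i).
\end{equation}
The quantile $Q^-_{X,C}(p)=\{z\mid F_{X,C}(z)\ge p\}$ is an intersection of halfspaces and therefore convex. For $I\subseteq\{1,\dots,d\}$ and step sizes $s_i>0$, put
\[
\Delta_IF(z)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}F\Big(z+\sum_{i\in I'}s_ie^i\Big),
\]
where the $e^i$ are the unit vectors. Inequalities for $\Delta_IF$ are meant for all $z$ and all step sizes. A function with $\Delta_{\{1,\dots,d\}}F\ge0$ is called $d$-increasing.

\begin{definition}
The random vector $X$, or its distribution, is called representable if there is a random vector $X^*$ with $F_{X,C}(z)=P(X^*\le z)$ for all $z\in\R^d$.
\end{definition}

\begin{proposition}
\label{PropBasic}
(1) $X$ is representable if, and only if, $F_{X,C}$ is $d$-increasing.

(2) In this case, $X^*$ has the same marginals as $X$, one has $\Delta_IF_{X,C}\ge0$ for all $I$, and
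\begin{equation}
\tag{L}
F_{X_i}(z_i)-F_{X,C}(z)\ \text{ is nondecreasing in } z_i \text{ for } i=1,\dots,d.
\end{equation}

(3) If $X^n\to X$ in total variation, then $F_{X^n,C}\to F_{X,C}$ uniformly. In particular, (L) passes to such limits.
\end{proposition}

{\sc Proof.} By \eqref{EqSandwich}, the right-continuous function $F_{X,C}$ has the limits at infinity required of a joint distribution function, and its marginals are the $F_{X_i}$. This gives (1) and the first claim of (2). The number $\Delta_IF_{X,C}(z)$ is the probability that $X^*$ lies in a box. The expression in (L) is the probability that $X^*_i\le z_i$ and $X_j^*>z_j$ for some $j\ne i$. Finally, (3) holds since all halfspace probabilities converge uniformly. \pend

By Sklar's theorem \cite{Nelsen}, representability means $F_{X,C}=\Gamma(F_{X_1},\dots,F_{X_d})$ for a copula $\Gamma$. For continuous marginals, (L) means the same formula with a quasi-copula $\Gamma$, i.e., a function with the boundary values of a copula which is nondecreasing and $1$-Lipschitz in each variable \cite{CT,GQRS}.

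The next result explains why the rest of the paper deals with densities.

\begin{proposition}
\label{PropData}
The empirical distribution of $x^1,\dots,x^N\in\R^2$ is representable if, and only if, any two data points are comparable.
\end{proposition}

{\sc Proof.} For a linearly ordered data set, the two bounds in \eqref{EqSandwich} coincide. Conversely, let $X^*$ exist. It has finite support, so $Q^-_{X,C}(k/N)$ is a finite union of translates of $C$ for $k=1,\dots,N$. If this set had several minimal points, it would miss the midpoint of two neighboring ones. Since it is convex, it equals $(a_k,b_k)^\top+C$. By \eqref{EqSandwich}, $a_k$ and $b_k$ are the $k$-th order statistics of the two coordinates.

Taking $w=(1,1)^\top$, one sees that the $k$-th order statistic of the numbers $x^n_1+x^n_2$ is at most $a_k+b_k$. Summation over $k$ forces equality for each $k$. Comparing the sums of squares gives $\sum_nx^n_1x^n_2=\sum_ka_kb_k$. By the rearrangement inequality, there is no incomparable pair. \pend

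\section{The bivariate case}
\label{SecBiv}

A function $f\colon\R^2\to[0,\infty)$ is totally positive of order two (TP$_2$) if
\[
f(x\vee y)f(x\wedge y)\ge f(x)f(y)\quad\text{for all } x,y .
\]
For $f=e^\ell$ with $\ell\in C^2$, this means $\ell_{12}\ge0$. Subscripts on $\ell$, and on the function $G$ below, denote partial derivatives.

\subsection{An inequality for log-concave densities}

The following univariate result will be applied to the restriction of a density to the boundary line of a halfplane.

\begin{lemma}
\label{LemIneq}
Let $\rho\in C^\infty(\R)$ be a probability density which is positive precisely on a bounded open interval $T$. Write $\E$ for integration against $\rho(t)\,dt$ and assume $\E[t]=0$. Suppose that $-\rho'/\rho=a-b$ on $T$, where $a,b\in C^1(T)$ satisfy $a'>0>b'$ and $\E|a|,\E|b|<\infty$. Then $\alpha:=\E[ta]$ and $\beta:=-\E[tb]$ are positive, $\E[a]=\E[b]$, and
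\begin{equation}
\label{EqKey}
\alpha\beta+\E[a]\,\E[t^2a]\ge0 .
\end{equation}
\end{lemma}

{\sc Proof.} Put $V=-\log\rho$ and $\sigma^2=\E[t^2]$. One has $\E[qV']=\E[q']$ for every polynomial $q$. The choices $q=1$, $q=t$ and $q=t^2-\sigma^2$ give
\[
\E[a]=\E[b],\qquad\alpha+\beta=1,\qquad\kappa:=\E[(t^2-\sigma^2)a]=\E[(t^2-\sigma^2)b].
\]
On $T$, define
\[
A(t)=\int_t^\infty u\rho(u)\,du,\qquad B(t)=\int_t^\infty(u^2-\sigma^2)\rho(u)\,du,\qquad R=\frac BA .
\]
The function $A$ is positive, and $A$ and $B$ vanish at both endpoints of $T$. These endpoints differ from $0$, so $R$ is bounded by l'H\^opital's rule.

The products $Aa$ and $Ab$ also tend to $0$ at the endpoints. Indeed, near the right endpoint either $a$ is bounded, or $|a|$ is increasing and then $|A(t)a(t)|\le\int_t^\infty|ua(u)|\rho(u)\,du\to0$. The same argument works for $b$ and, with $A(t)=-\int_{-\infty}^tu\rho(u)\,du$, at the left endpoint. Integration by parts now yields
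\[
\alpha=\int_TAa'>0,\qquad\beta=\int_TA|b'|>0,\qquad\kappa=\int_TRAa'=-\int_TRA|b'| .
\]
By the Cauchy--Schwarz inequality, $\kappa^2\le\alpha\int_TR^2Aa'$ and $\kappa^2\le\beta\int_TR^2A|b'|$. Multiply these inequalities by $\beta$ and $\alpha$, respectively, and add them. Since $a'+|b'|=V''$, one gets
\begin{equation}
\label{EqKappa}
\kappa^2\le\alpha\beta\int_TR^2AV''.
\end{equation}

{\bf Claim.} $\int_TR^2AV''\le4\sigma^2$.

Direct differentiation shows
\[
AR'=(tR-t^2+\sigma^2)\rho\quad\text{and}\quad(R^2A)'=\Psi\rho\quad\text{with}\quad\Psi=tR^2-2(t^2-\sigma^2)R .
\]
Consequently,
\[
\Psi'=R^2-4tR+2R'(tR-t^2+\sigma^2)=(R-2t)^2-4t^2+\frac{2A(R')^2}{\rho}\ge-4t^2 .
\]
Because of $\rho'=-V'\rho$, it follows that
\[
R^2AV''=(R^2AV'+\Psi\rho)'-\Psi'\rho\le(R^2AV'+\Psi\rho)'+4t^2\rho .
\]
The expression in parentheses tends to $0$ at both endpoints, so integration proves the claim.

The claim and \eqref{EqKappa} give
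\[
4\sigma^2\alpha\beta\ge\kappa^2=\big(\E[t^2a]-\sigma^2\E[a]\big)^2\ge-4\sigma^2\,\E[a]\,\E[t^2a],
\]
which is \eqref{EqKey}. \pend

\subsection{Rotating a halfplane}

For $z\in\R^2$ and $0\le c<\infty$, put
\[
G(z,c)=P(X_1+cX_2\le z_1+cz_2),\qquad G(z,\infty)=P(X_2\le z_2).
\]
Then $F_{X,C}(z)=\inf_{c\in[0,\infty]}G(z,c)$.

A density $f\in C^\infty(\R^2)$ is called {\em regular} if it is positive precisely on a square $S=(-r,r)^2$ and $\ell=\log f$ satisfies
\[
\ell_{11}<0,\qquad\ell_{22}<0,\qquad\ell_{12}\ge0\qquad\text{on } S .
\]
For such a density, $G$ is smooth for $c<\infty$. Exchanging the coordinates shows that $G$, $G_1$ and $G_2$ are continuous on $\R^2\times[0,\infty]$.

\begin{lemma}[the rotation lemma for densities]
\label{LemRotation}
Let $f$ be regular and $z\in S$.

(a) If $0<c<\infty$ and $G_c(z,c)=0$, then, at $(z,c)$,
\[
G_{1c}<0<G_{2c}\qquad\text{and}\qquad G_{12}G_{cc}-G_{1c}G_{2c}\ge0 .
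\]

(b) If $0\le c<c'\le\infty$ and $G(z,c)=G(z,c')$, then
\[
G_1(z,c)>G_1(z,c')\qquad\text{and}\qquad G_2(z,c)<G_2(z,c').
\]
\end{lemma}

{\sc Proof.} (a) Parametrize the boundary line by $x(t)=(z_1-ct,z_2+t)^\top$ and put
\[
J=\int f(x(t))\,dt,\qquad\rho(t)=\frac{f(x(t))}J,\qquad a(t)=c\,\ell_1(x(t)),\qquad b(t)=\ell_2(x(t)).
\]
Then $-\rho'/\rho=a-b$, the functions $a\rho$ and $b\rho$ are bounded, and
\[
a'=c\ell_{12}-c^2\ell_{11}>0,\qquad b'=\ell_{22}-c\ell_{12}<0 .
\]
From
\[
G(z,c)=\int\int_{-\infty}^{z_1-ct}f(\xi,z_2+t)\,d\xi\,dt
\]
one obtains $G_1=\int f(x(t))\,dt$ and $G_c=-\int tf(x(t))\,dt$. Thus $G_c=0$ means $\E[t]=0$, i.e., $z$ is the barycenter of $f$ on the line. Differentiating once more gives, in the notation of Lemma \ref{LemIneq},
\[
G_{12}=J\,\E[b],\qquad G_{1c}=-\frac{J\alpha}c,\qquad G_{2c}=J\beta,\qquad G_{cc}=\frac Jc\,\E[t^2a].
\]
All assertions now follow from that lemma.

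(b) Let $p\in(0,1)$ be the common value. For each $s\in[0,\infty]$, the set $\{G(\cdot,s)=p\}$ is a line which meets $S$. It depends continuously on $s$, and smoothly for $0<s<\infty$ by the implicit function theorem. The function $G_i(\cdot,s)$ is constant on this line. Denote its value by $\gamma_i(s)$, so that $\gamma_i$ is continuous on $[0,\infty]$.

For $0<s<\infty$, let $\zeta(s)\in S$ be the barycenter of $f$ on the line. Then $G(\zeta(s),s)=p$ and $G_c(\zeta(s),s)=0$. Differentiating the first equation and using the second shows that $\zeta'(s)$ is parallel to the line. Hence $\gamma_i'(s)=G_{ic}(\zeta(s),s)$. By (a), $\gamma_1$ is strictly decreasing and $\gamma_2$ is strictly increasing. \pend

\begin{remark}
The barycenter condition goes back to Dupin and is a standard tool for halfspace depth, see \cite{NSW}. Part (b) says that $X_1+cX_2$ becomes more dispersed as $c$ grows. It is a form of Efron's monotonicity property, compare \cite{Efron,LT,SW}.
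\end{remark}

\subsection{The representation theorem}

\begin{theorem}
\label{ThmMain}
Let the bivariate random vector $X$ have a density $f=gh$, where
\begin{itemize}
\item $g\colon\R^2\to[0,\infty)$ is TP$_2$ and log-concave,
\item $h\colon\R^2\to(0,\infty)$ is continuous, TP$_2$ and log-concave in each variable separately.
\end{itemize}
Then $X$ is representable. In particular, this is true if $X_1$ and $X_2$ are independent with log-concave densities.
\end{theorem}

The factor $g$ allows for zeros. The factor $h$ allows for densities which are not log-concave, such as the bimodal one proportional to $\exp(x_1x_2-x_1^4-x_2^4)$. The minimizing direction in the definition of $F_{X,C}$ need not be unique, and this is why both parts of Lemma \ref{LemRotation} are needed.

\medskip
{\sc Proof.} {\bf Step 1.} Let $f$ be regular. We show that $F_{X,C}$ is $2$-increasing on $S$.

For $z\in S$, let $M(z)\subseteq[0,\infty]$ be the compact set of minimizers of $G(z,\cdot)$, and let $c(z)=\min M(z)$. By Lemma \ref{LemRotation} (b),
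\[
\varphi(z):=G_1(z,c(z))=\max_{c\in M(z)}G_1(z,c).
\]
Since $M$ has a closed graph, $\varphi$ is upper semicontinuous. The function $F_{X,C}$ is Lipschitz on $S$. It is majorized by $G(\cdot,c(z))$ with equality at $z$, so $\partial_1F_{X,C}(z)=\varphi(z)$ wherever this derivative exists. Therefore, it suffices to prove that $\varphi$ is nondecreasing in $z_2$.

Fix $z_1$, drop it from the notation and write $y$ for $z_2$.

{\bf Claim.} If $y_n\downarrow y$, then $\liminf_n\dfrac{\varphi(y_n)-\varphi(y)}{y_n-y}\ge0$.

Put $c^*=c(y)$ and $c_n=c(y_n)$. If $c^*=\infty$, then $\varphi(y)=0\le\varphi(y_n)$. If $c^*=0$, then $F_{X,C}(z_1,y)=F_{X_1}(z_1)$. By monotonicity and \eqref{EqSandwich}, the same holds at $y_n$. Hence $c_n=0$ and $\varphi(y_n)=\varphi(y)$.

Now let $0<c^*<\infty$. Adding the inequalities $G(y_n,c_n)\le G(y_n,c^*)$ and $G(y,c^*)\le G(y,c_n)$ gives
\begin{equation}
\label{EqCompare}
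\int_y^{y_n}\big(G_2(\eta,c_n)-G_2(\eta,c^*)\big)\,d\eta\le0 .
\end{equation}
Every accumulation point $\bar c$ of $(c_n)$ lies in $M(y)$ and, by \eqref{EqCompare}, satisfies $G_2(y,\bar c)\le G_2(y,c^*)$. Lemma \ref{LemRotation} (b) implies $\bar c=c^*$, so $c_n\to c^*$.

By Lemma \ref{LemRotation} (a), $G_{2c}>0$ near $(y,c^*)$. Thus \eqref{EqCompare} also yields
\[
\lambda_n:=\frac{c^*-c_n}{y_n-y}\ge0
\]
for large $n$. Moreover, $G_c(y_n,c_n)=G_c(y,c^*)=0$ for large $n$. The mean value theorem, applied to $G_c$ and to $G_1$, gives
\begin{align*}
\lambda_n\big(G_{cc}+o(1)\big)&=G_{2c}+o(1),\\
\frac{\varphi(y_n)-\varphi(y)}{y_n-y}&=G_{12}+o(1)-\lambda_n\big(G_{1c}+o(1)\big),
\end{align*}
with all derivatives taken at $(y,c^*)$. Minimality implies $G_{cc}\ge0$. If $G_{cc}>0$, the difference quotients converge to $(G_{12}G_{cc}-G_{1c}G_{2c})/G_{cc}\ge0$. If $G_{cc}=0$, then $\lambda_n\to\infty$, and they tend to $+\infty$ because $G_{1c}<0$. The claim is proven.

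For $\eps>0$, the upper semicontinuous function $\varphi(y)+\eps y$ attains its maximum on any interval $[y',y'']\subset(-r,r)$. By the claim, it can do so only at $y''$. Letting $\eps\downarrow0$ gives $\varphi(y')\le\varphi(y'')$.

\medskip
{\bf Step 2.} Let $f=gh$ be as in the theorem, and let $S=(-r,r)^2$ have positive probability. Let $g_\eps$ be the convolution of $g1_S$ with the centered normal density whose covariance matrix is $\eps$ times the identity. It is smooth and positive. It is log-concave since convolution preserves log-concavity \cite{Prekopa}. It is TP$_2$ since the univariate Gaussian kernel is TP$_2$ and compositions of TP$_2$ kernels are TP$_2$ \cite{Karlin}.

Let $\log h_\eps$ be a mollification of $\log h$ with a nonnegative kernel of radius $\eps$. Then $h_\eps$ is smooth and has the properties assumed for $h$. The function which equals
\[
g_\eps(x)h_\eps(x)\exp\Big(-\frac{\eps}{r^2-x_1^2}-\frac{\eps}{r^2-x_2^2}\Big)
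\]
on $S$ and $0$ elsewhere is a multiple of a regular density. It converges to $f1_S$ in $L^1$ as $\eps\downarrow0$. Hence $f$ is an $L^1$-limit of regular densities whose squares exhaust $\R^2$. Step 1 and Proposition \ref{PropBasic} complete the proof. \pend

\subsection{A converse}

The assumptions of Theorem \ref{ThmMain} are stable under exponential tilting and under conditioning on a rectangle. Among positive smooth densities, no larger class with this stability gives the conclusion, even if one only asks for a quasi-copula.

\begin{theorem}
\label{ThmConverse}
For a density $f=e^\ell$ with $\ell\in C^2(\R^2)$, the following statements are equivalent.

(a) $\ell_{11}\le0$, $\ell_{22}\le0$ and $\ell_{12}\ge0$.

(b) For each $\lambda\in\R^2$ and each nondegenerate compact rectangle $U$ with sides parallel to the axes, the density proportional to $e^{\lambda^\top x}f(x)1_U(x)$ is representable.

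(c) All densities in (b) have property (L).
\end{theorem}

{\sc Proof.} Theorem \ref{ThmMain} gives (a) $\Rightarrow$ (b), and Proposition \ref{PropBasic} gives (b) $\Rightarrow$ (c).

To prepare (c) $\Rightarrow$ (a), let $X$ have a positive $C^1$ density $k$ on $U=[0,m]\times[-\delta,\delta]$ which is nondecreasing in the first variable. Consider $z=(x,y)^\top$ with $0<x\le m/2$ and $y$ in a fixed compact subset of $(-\delta,\delta)$. One has
\[
G(z,c)=\int_{-\delta}^\delta H(x+c(y-u),u)\,du,\qquad H(\xi,u)=\int_{-\infty}^\xi(k1_U)(s,u)\,ds .
\]
Since $H(\cdot,u)$ is convex on $(-\infty,m]$, the function $G(z,\cdot)$ is convex on $[0,c_0]$ with $c_0=m/(4\delta)$. For $c\ge c_0$, the halfplane defining $G(z,c)$ contains $\{(\xi,u)\in U\mid\xi\le c_0(y-u)\}$. The probability of this set is bounded away from zero, whereas $G(z,0)=F_{X_1}(x)\to0$ as $x\downarrow0$. So, for all sufficiently small $x>0$,
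\begin{equation}
\label{EqD}
D(x,y):=F_{X_1}(x)-F_{X,C}(z)=\max_{0\le c\le c_0}\big(G(z,0)-G(z,c)\big),
\end{equation}
and the function being maximized is concave. Property (L) says that $D$ is nondecreasing in $x$.

Assume (c). First, suppose $\ell_{12}<0$ at some point, without loss of generality the origin. Choose $U$ as above with $\ell_{12}<0$ on $U$, and $\lambda=(\lambda_1,0)^\top$ with $\lambda_1$ so large that the tilted density $k$ increases in $x$. Let $\mu(x)$ be the conditional mean of $X_2$ given $X_1=x$. Its range is a compact subset of $(-\delta,\delta)$. Its derivative is the conditional covariance of $X_2$ and $\ell_1(x,X_2)$, which is negative. The derivative $G_c(z,0)=\int_{-\delta}^\delta(y-u)k(x,u)\,du$ has the sign of $y-\mu(x)$. By \eqref{EqD}, $D(x,y)=0$ if, and only if, $y\ge\mu(x)$. For small $x<x'$ and $y=\mu(x')$, this gives $D(x,y)>0=D(x',y)$, contradicting (L).

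Secondly, suppose $\ell_{11}>0$ at the origin. Take $\lambda=(-\ell_1(0),0)^\top$. For small $m$, the probability density $k_0$ on $[0,m]$ proportional to $e^{\lambda_1x}f(x,0)$ satisfies $k_0'(0)=0$ and $k_0'>0$ on $(0,m]$. Divide the second coordinate by $\delta$ and let $\delta\downarrow0$. The distributions from (b) converge in total variation to the product of $k_0$ and the uniform distribution on $[-1,1]$. This product therefore has property (L), and \eqref{EqD} applies to it.

For this product, small $x>0$ and $z=(x,-\eta)^\top$, Taylor's formula gives
\[
\lim_{\eta\downarrow0}\frac{G(z,0)-G(z,\eta s)}{\eta^2}=s\,k_0(x)-\frac{s^2}6k_0'(x),\qquad s\ge0 .
\]
The functions on the left are concave in $s\in[0,c_0/\eta]$ and the limit has a unique maximizer, so the maxima converge:
\[
\lim_{\eta\downarrow0}\frac{D(x,-\eta)}{\eta^2}=\frac{3k_0(x)^2}{2k_0'(x)} .
\]
By (L), the right-hand side is nondecreasing for small $x>0$. However, it tends to $+\infty$ as $x\downarrow0$, a contradiction. The inequality $\ell_{22}\le0$ follows by symmetry. \pend

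\section{Higher dimensions}
\label{SecHigh}

\subsection{Quasi-copulas}

The weaker property (L) can be lifted from two dimensions to any dimension.

\begin{corollary}
\label{CorQuasi}
Let $X$ have $d$ independent components with log-concave densities, or a nonsingular normal distribution with nonnegative correlations. Then $F_{X,C}=\Gamma(F_{X_1},\dots,F_{X_d})$ for a quasi-copula $\Gamma$.
\end{corollary}

{\sc Proof.} Fix $i$. For each $w\in B^+$ with $w_i=0$, the pair $Y^w=(X_i,w^\top X)$ has a log-concave TP$_2$ density. Moreover, $F_{X,C}(z)$ is the infimum of $F_{Y^w,\R^2_+}(z_i,w^\top z)$ over these $w$. By Theorem \ref{ThmMain} and Proposition \ref{PropBasic}, $F_{X_i}(z_i)-F_{X,C}(z)$ is a supremum of functions which are nondecreasing in $z_i$. \pend

In neither case does $\Gamma$ have to be a copula. For independent components, see Example \ref{ExExp}. The normal case is decided next.

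\subsection{Normal distributions}

Let $X$ be normal with nonsingular covariance matrix $\Sigma$, and put $K=\Sigma^{-1}$. Two indices $i\ne j$ are called neighbors, $i\sim j$, if $K_{ij}\ne0$. This defines the conditional independence graph of $X$. The partial correlation of $X_i$ and $X_j$ given all other components has the sign of $-K_{ij}$.

\begin{theorem}
\label{ThmGauss}
The normal vector $X$ is representable if, and only if,

(i) $K_{ij}\le0$ for all $i\ne j$, and

(ii) every index has at most two neighbors.
\end{theorem}

Condition (i) is the multivariate TP$_2$ property of the normal density \cite{KR}. Condition (ii) is void for $d\le3$.

Without loss of generality, the components are centered with variance $1$. Define
\begin{equation}
\label{EqEnergy}
\En(u)=\min_{h\ge u}h^\top Kh=\max_{w\ge0}\big(2w^\top u-w^\top\Sigma w\big)=\max_{w\in B^+}\frac{((w^\top u)^+)^2}{w^\top\Sigma w},
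\end{equation}
where the second equality is Lagrange duality. A vector $h$ solves the minimum problem if, and only if,
\begin{equation}
\label{EqKKT}
h\ge u,\qquad Kh\ge0,\qquad(h-u)^\top Kh=0 .
\end{equation}
Let $\Phi$ be the standard normal distribution function and $\psi(q)=\Phi(-\sqrt q)$. Then
\begin{equation}
\label{EqGaussF}
F_{X,C}(z)=\psi(\En(-z))+\Big(\Phi(\min_iz_i)-\frac12\Big)^+ .
\end{equation}
Indeed, $F_{X,C}(z)$ is the value of $\Phi$ at $\min_{w\in B^+}w^\top z/\sqrt{w^\top\Sigma w}$. If some $z_i\le0$, this minimum equals $-\sqrt{\En(-z)}$. Otherwise, $\En(-z)=0$, and the minimum equals $\min_iz_i$ because $w^\top\Sigma w\le1$ on $B^+$.

\begin{lemma}
\label{LemAlternating}
Under (i) and (ii), one has $(-1)^{|I|+1}\Delta_I\En\ge0$ for every $I\ne\emptyset$.
\end{lemma}

{\sc Proof.} Fix $i\in I$ and let $u'$ collect the coordinates $u_j$, $j\ne i$. Put
\[
W(t,u')=\min\{h^\top Kh\mid h_i=t,\ h_j\ge u_j\text{ for }j\ne i\}
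\]
and let $h$ be the minimizer. For $j\ne i$, one has $(Kh)_j\ge0$, with equality if $h_j>u_j$.

The function $W(\cdot,u')$ is convex and coercive. Moreover, $W(t+s,u')\le(h+se^i)^\top K(h+se^i)$ with equality for $s=0$. Hence it is differentiable with derivative $2(Kh)_i$. From $\En(u)=\min_{t\ge u_i}W(t,u')$ one gets
\begin{equation}
\label{EqPartial}
\partial_i\En(u)=2\Big(K_{ii}u_i-\sum_{k\sim i}|K_{ik}|h_k\Big)^+,
\end{equation}
where $h$ is the minimizer for $t=u_i$.

Let $k\sim i$. After $i$ is deleted from the graph, the component of $k$ is a path $k=k_1,k_2,\dots,k_m$ by (ii).

{\bf Claim.} There are constants $a_1,\dots,a_{m+1}$ and $b_1,\dots,b_m\ge0$, independent of $t$ and $u'$, such that
\begin{equation}
\label{EqMax}
h_k=\max\{a_1t+b_1u_{k_1},\ \dots,\ a_mt+b_mu_{k_m},\ a_{m+1}t\}.
\end{equation}

Put $a_1=0$ and $b_1=1$, so that the first term is a lower bound for $h_k$. For $2\le n\le m+1$, let $T=\{k_1,\dots,k_{n-1}\}$. Outside $T$, only $i$ and $k_n$ have neighbors in $T$. Therefore, $(Kh)_T\ge0$ and (i) imply
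\[
K_{TT}h_T\ge-K_{Ti}\,t-K_{Tk_n}h_{k_n}\ge-K_{Ti}\,t-K_{Tk_n}u_{k_n},
\]
where the terms with $k_n$ are absent for $n=m+1$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse \cite[Chap.~6]{BP}. Multiplying by $K_{TT}^{-1}$ and reading off the coordinate $k$ gives a lower bound for $h_k$, which defines the $n$-th term in \eqref{EqMax}. Let $n$ be the first index with $h_{k_n}=u_{k_n}$, or $n=m+1$ if there is none. For this $n$, all inequalities used are equalities. The claim is proven.

Now fix $t=u_i$. By (ii), the right-hand side of \eqref{EqPartial} has the form $2(\theta-A(u')-B(u'))^+$ with a constant $\theta$. Each of $A$ and $B$ is zero or a positive multiple of a function \eqref{EqMax}. One has
\begin{equation}
\label{EqMixture}
(\theta-A-B)^+=\int_\R1\{A\le\tau\}\,1\{B\le\theta-\tau\}\,d\tau .
\end{equation}
By \eqref{EqMax}, the integrand is a product of nonnegative nonincreasing functions of the single coordinates of $u'$. The operator $(-1)^{|I|-1}\Delta_{I\setminus\{i\}}$ maps such a product to a nonnegative function. Hence $(-1)^{|I|-1}\Delta_{I\setminus\{i\}}\partial_i\En\ge0$, and integration with respect to $u_i$ finishes the proof. \pend

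{\sc Proof of Theorem \ref{ThmGauss}.} {\em Sufficiency.} The function $-\psi'(q)=(8\pi q)^{-1/2}e^{-q/2}$ is a product of completely monotone functions. Thus $(-1)^n\psi^{(n)}\ge0$ on $(0,\infty)$ for all $n$. Let $\En_\eps$ be $\eps$ plus a mollification of $\En$ of radius $\eps$. Write $\partial_I$ for the mixed derivative in the variables from $I$. By Lemma \ref{LemAlternating}, $(-1)^{|I|+1}\partial_I\En_\eps\ge0$. The chain rule gives
\[
(-1)^d\partial_1\cdots\partial_d\,\psi(\En_\eps)=\sum_\pi(-1)^{|\pi|}\psi^{(|\pi|)}(\En_\eps)\prod_{I\in\pi}(-1)^{|I|+1}\partial_I\En_\eps\ge0,
\]
where $\pi$ runs through the partitions of $\{1,\dots,d\}$. Letting $\eps\downarrow0$ shows that the first term in \eqref{EqGaussF} is $d$-increasing. So is the second, since it equals $P(0<Z\le z_i\text{ for all }i)$ for a standard normal variable $Z$. Proposition \ref{PropBasic} applies.

{\em Necessity of (i).} On the open set where all coordinates of $Ku$ are positive, \eqref{EqKKT} and \eqref{EqGaussF} give $F_{X,C}(-u)=\psi(u^\top Ku)$. If $X$ is representable, then on this set
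\[
4\psi''(u^\top Ku)(Ku)_i(Ku)_j+2\psi'(u^\top Ku)K_{ij}\ge0\qquad\text{for }i\ne j .
\]
Letting $Ku\to e^j$ gives $\psi'(1)K_{ij}\ge0$, hence $K_{ij}\le0$.

{\em Necessity of (ii).} Assume (i), and let $I$ consist of an index $i$ and three of its neighbors. Put $L(u)=(Ku)_i$ and define $\bar u$ by $K\bar u=\sum_{j\ne i}e^j$. For $u$ near $\bar u$, the vector $h=u+K_{ii}^{-1}(-L(u))^+e^i$ satisfies \eqref{EqKKT}. Therefore,
\[
\En(u)=u^\top Ku-K_{ii}^{-1}\big((-L(u))^+\big)^2>0 .
\]
Since $L(\bar u)=0$, one has for fixed $v\in\R^d$ and $\eps\downarrow0$
\[
F_{X,C}(-\bar u+\eps v)=\psi\big((\bar u-\eps v)^\top K(\bar u-\eps v)\big)+\gamma\eps^2\big(L(v)^+\big)^2+o(\eps^2),
\]
where $\gamma=-\psi'(\En(\bar u))/K_{ii}>0$.

Apply $\Delta_I$ in the variable $v$, at $v=0$, with step sizes $1/|K_{ij}|$ for $j\in I$. The first term is smooth and contributes $O(\eps^4)$. The step in direction $i$ raises $L$ by $1$, and each of the other three steps lowers it by $1$. Among the $16$ vertices of the box, $L$ is thus positive only at $e^i/K_{ii}$. There, $L=1$, and the vertex carries the sign $(-1)^3$. The mixed difference equals $-\gamma\eps^2+o(\eps^2)$, which is negative for small $\eps$. By Proposition \ref{PropBasic}, $X$ is not representable. \pend

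\begin{remark}
Lemma \ref{LemAlternating} says that $\En$ is completely alternating. Composing such a function with a completely monotone one is a known way to produce distribution functions, compare \cite{BCR} and the Archimax copulas in \cite{CFGN}. The bound in (ii) is reflected in \eqref{EqMixture}, which has no analogue with three subtracted terms. For the same reason, the lower Fr\'echet bound is a copula only in two dimensions.
\end{remark}

\section{Examples}
\label{SecEx}

\begin{example}
Let $X$ be uniform on $[0,1]^2$. For $z\in(0,1/2]^2$, the halfspace depth equals $2z_1z_2$ \cite{RR}, and it is attained for $w=(z_2,z_1)^\top\in C^+$. Hence $F_{X,C}(z)=2z_1z_2$ there. This corrects the value $\min\{z_1,z_2\}$ given in Example 2.4 of the preprint version of \cite{HK18}.

On the rest of the square, the value is $\min\{z_1,z_2\}$. If one coordinate is at most $1/2$, this follows from monotonicity and \eqref{EqSandwich}. Otherwise, use in addition that, for $w\in B^+$, the distribution function of $w^\top X$ is concave on $[1/2,1]$ and agrees with the identity at both endpoints.

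Thus, with probability $1/2$ each, $X^*$ is uniform on $[0,1/2]^2$ or uniform on the segment from $(1/2,1/2)^\top$ to $(1,1)^\top$.
\end{example}

\begin{example}
Let $X$ be a nonsingular bivariate normal vector, and let $C^+$ be generated by two linearly independent vectors $v^1,v^2$. Denote the correlation of $(v^1)^\top X$ and $(v^2)^\top X$ by $\varrho$. By Theorem \ref{ThmGauss}, a representation $F_{X,C}(z)=P(X^*\in z-C)$ exists precisely for $\varrho\ge0$. Two independent copies of $X$ are comparable with probability $1/2+(\arcsin\varrho)/\pi$. So the representation exists if, and only if, the cone makes at least half of all pairs comparable.
\end{example}

\begin{example}
\label{ExExp}
Theorem \ref{ThmMain} fails in three dimensions, even under independence. Let $X=(-E_1,E_2,E_3)$ with independent standard exponential variables, and put $z=(-1/2,1,1)^\top$. One computes
\[
P\Big(-E_1+cE_2\le-\frac12+c\Big)=
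\begin{cases}
e^{-1/2}\,e^c/(1+c)&\text{if }0\le c\le1/2,\\
1-e^{s/2-1}/(1+s)&\text{if }s=1/c\in(0,2].
\end{cases}
\]
The first expression is at least $e^{-1/2}$. In the second, the subtracted function is convex on $[0,2]$ with boundary values $1/e$ and $1/3$, and $1-1/e>e^{-1/2}$. The value $s=0$ covers $c=\infty$. Hence
\[
F_{(X_1,X_2),\R^2_+}(z_1,z_2)=e^{-1/2}=F_{X_1}(z_1).
\]
The definition also gives $F_{X,C}(z_1,z_2,t)\ge F_{(X_1,X_2),\R^2_+}(z_1,z_2)-P(X_3>t)$. If $X^*$ existed, letting $t\to\infty$ would show that $X_1^*\le z_1$ implies $X_2^*\le z_2$ almost surely. By symmetry, it would also imply $X_3^*\le z_3$. This would give $F_{X,C}(z)=e^{-1/2}>0.6$, whereas
\[
F_{X,C}(z)\le P(E_2+E_3\le2)=1-3e^{-2}<0.6 .
\]
\end{example}

\begin{example}
Let $0<\varrho<1$. A normal vector with correlations $\varrho^{|i-j|}$ has a tridiagonal matrix $K$ satisfying (i), so it is representable in every dimension. The same holds for a Brownian motion observed at finitely many positive times. If all correlations equal $\varrho$, then (i) holds and the graph is complete. This vector is representable for $d\le3$ and for no larger $d$, however small $\varrho$ is. By Corollary \ref{CorQuasi}, it yields a quasi-copula which is not a copula for $d\ge4$.
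\end{example}

\section{Conclusions}

For totally positive log-concave bivariate models, passing from the joint distribution function to the lower cone distribution function amounts to keeping the marginals and replacing the copula by a pointwise larger one. This provides a link to dependence structures of the kind asked for in \cite{HK21}. In terms of rankings, the two criteria are then complements: an improvement in one of them raises the population rank at least as much when the other is high as when it is low.

Two questions remain open. Theorem \ref{ThmConverse} concerns a density together with its tilts and truncations, and it does not characterize the representability of a single bivariate distribution. In higher dimensions, Example \ref{ExExp} uses skewed components, and we do not know whether independent symmetric log-concave components are always representable.

\end{document}
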